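# Tight bounds on the number of stages in parallel successive band reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel symmetric eigensolvers save synchronizations by passing through intermediate band-widths, and each such stage adds $\Theta(n^3)$ operations to the back-transformation of eigenvectors. The 2.5D eigensolver of Solomonik, Ballard, Demmel, and Hoefler uses $\Theta(\log p)$ stages on $p$ processors. We determine how many are needed by reductions that apply reflectors or rotations to consecutive rows, chase fill downward, and keep the data dependencies of the classical update. Our lower bound allows any elimination order, recomputation, and unlimited communication. Suppose that the computation cost is $n^3/p$ and the synchronization cost is $p^\delta$, both up to polylogarithmic factors. For fixed $\delta\in(1/2,2/3]$, reaching band-width $n/p$ then requires annihilating $(\lceil\log_2\frac{2\delta}{2\delta-1}\rceil-o(1))\,n^2/2$ entries, where $n^2/2$ is the size of one full stage. For $\delta=1/2$, it requires $(1-o(1))(n^2/2)\log_2\log_2 p$ entries. We give an algorithm that attains these bounds with the interprocessor communication, synchronization, and memory costs of the 2.5D eigensolver (cache traffic is not analyzed). It forms the orthogonal factor with computation cost $O(n^3/p)$ for fixed $\delta>1/2$, and $O(n^3\log\log p/p)$ for $\delta=1/2$.

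## I. Introduction

A tridiagonalization of a symmetric $n\times n$ matrix is a factorization $A=QTQ^T$ with $Q$ orthogonal and $T$ tridiagonal. Direct methods produce $Q$ as a sequence of reflectors or rotations. If these annihilate $R$ entries in total, counted with repetition, then they occupy $\Theta(R)$ words, and applying them to the eigenvectors of $T$ takes $\Theta(nR)$ operations. The one-stage Householder algorithm has $R\approx n^2/2$. Successive band reduction [2], [3] goes through intermediate band-widths, and each stage annihilates up to $n^2/2$ further entries. Two-stage solvers accept a doubled back-transformation in exchange for less data movement [4], [5].

Solomonik, Ballard, Demmel, and Hoefler [1] take this exchange further. For any $\delta\in[1/2,2/3]$, their algorithm stores $c=p^{2\delta-1}$ copies of $A$. It computes the eigenvalues with $F=O(n^3/p)$ operations, $W=O(n^2/p^\delta)$ words of communication, and $S=O(p^\delta\log^2p)$ supersteps. It halves the band-width $\Theta(\log p)$ times, so back-transformation would cost $\Theta(n^3\log p/p)$. They leave eigenvectors for future work, and remark that larger reduction factors give fewer stages but more synchronization.

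Earlier lower bounds do not say whether this conflict can be avoided. The communication bound for orthogonal transformations in [7] assumes that zeros are never filled in, which excludes bulge chasing [8]. The synchronization tradeoffs in [9] and the I/O bounds in [10] concern fixed dependency graphs. Here the graph depends on the elimination order, and the question is which order to choose.

We prove a tradeoff among $F$, $S$, and $R$ for every elimination order in the class of downward reductions defined in Section II. The order need not consist of stages. For $F$ and $S$ within polylogarithmic factors of $n^3/p$ and $p^\delta$, with fixed $\delta\in(1/2,2/3]$, the optimal value of $R/(n^2/2)$ for reaching band-width $n/p$ tends to

$$L_\delta=\Big\lceil\log_2\frac{2\delta}{2\delta-1}\Big\rceil .$$

This is a step function: it equals 2 at $\delta=2/3$, 3 on $[4/7,2/3)$, 4 on $[8/15,4/7)$, and so on. At $\delta=1/2$, the optimum is $(1+o(1))\log_2\log_2p$. For the same class, we show that the doubling in two-stage solvers is forced as soon as $S=o(n)$ and $F=o(n^3)$.

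The proof associates a Young tableau with the partly reduced matrix, and uses its shape to locate stages inside an arbitrary reduction. The matching algorithm shrinks the band-width doubly exponentially. It keeps communication low by recomputing bulge chases instead of sending their results.

## II. Theoretical Cost Model

We use the Bulk Synchronous Parallel (BSP) model [6] with the notation of [1]. An execution has $S$ supersteps. The costs $F$ and $W$ are sums, over supersteps, of the largest number of operations performed and words communicated by one processor. The BSP time is $\gamma\cdot F+\beta\cdot W+\alpha\cdot S$, and $M$ is the memory per processor. Unlike [1], we do not charge for traffic between memory and cache.

Logarithms are to base two, and $n\ge p$. In the upper bounds, $p$ is sufficiently large, and $n$, $p$, $p^\delta$, and all band-widths are powers of two.

### A. Downward Reductions

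We describe the nonzero structure by a nondecreasing *envelope* $f$. An entry $(x,y)$ with $x\ge y$ is inside the envelope if $x\le f(y)$, and is zero otherwise. Initially $f(y)=n$ for all $y\in[1,n]$. We set $f(0)=1$.

A *step* $e$ chooses a pivot column $k=k_e$ and a row $u=u_e$ such that

$$f(k-1)<u<f(k).$$

Let $v=v_e=f(k)$ and $I_e=[u,v]$. The step applies, from both sides, a reflector on the indices $I_e$ that annihilates entries $u+1,\dots,v$ of column $k$. A rotation may be used when $v=u+1$. The envelope changes by

$$f(k)\gets u,\qquad f(y)\gets f(v)\quad\text{for }y\in I_e .$$

It stays nondecreasing and satisfies $f(y)\ge\min(y+1,n)$, so $k<u$ in every step.

A *downward reduction to band-width $h_0$* is any sequence of steps that ends with $f(y)\le y+h_0$ for all $y$. Its size is $R=\sum_e(v_e-u_e)$. We number the steps $1,2,\dots$, and *time* $e$ means the state after step $e$.

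The elimination orders of the one-stage algorithm, of Givens band reduction [16], and of [1]–[3], [13] all consist of such steps. A panel QR factorization with Householder reconstruction [15] contributes one step per column.

### B. Dependencies

We count two kinds of operations. The vertex $g_e$ represents the generation of reflector $e$. The vertex $\pi(e,x,y)$ represents the product of entry $(x,y)$ with component $y$ of that reflector. We require this product only when $u_e<y\le v_e$, $x>y$, and $(x,y)$ has been inside the envelope at all times before step $e$. The following rules generate a partial order $\prec$.

* **(D1)** $g_e\prec g_{e'}$ if $e<e'$ and $I_e\cap I_{e'}\neq\emptyset$.
* **(D2)** $g_e\prec\pi(e,x,y)$.
* **(D3)** $\pi(e,x,y)\prec g_{e'}$ if $x\in I_{e'}$ and column $u_e$ is later mixed into the pivot column of $e'$. Precisely, there are steps $e<e_1<\dots<e_r<e'$, with $r\ge0$, and columns $u_e=y_0,y_1,\dots,y_r=k_{e'}$, all less than $x$, such that $y_{l-1},y_l\in I_{e_l}$ for each $l$.

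These dependencies are present when the reflectors are applied in the classical way. For (D1), take $x\in I_e\cap I_{e'}$. After step $e$, all entries of row $x$ inside the envelope depend on $g_e$. Later fill in this row is computed from such entries, and $g_{e'}$ reads an entry of the row.

Rule (D2) is immediate. For (D3), the product contributes to entry $(x,y_0)$, then to $(x,y_1)$, and so on up to $(x,k_{e'})$, which $g_{e'}$ reads. If one of these entries is annihilated on the way, the reflector that annihilates it reads it and acts on row $x$, so (D1) applies.

An *execution* evaluates every vertex at least once, at a cost of at least one operation per evaluation. A processor may evaluate a vertex only if each predecessor was evaluated by some processor in an earlier superstep, or by the same processor in the current one. Nothing is assumed about layout, memory, load balance, or communication volume. Only the order of the operations is constrained, so the model also admits aggregated updates (Corollary III.3).

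## III. Building Blocks

We first collect the subroutines for the algorithm of Section V. The lower bounds do not use them.

### A. Matrix Multiplication and Full-to-Band Reduction

**Lemma III.1** ([1, Lemma III.2]). *For any $\eta\ge1$, matrices of dimensions $m\times n$ and $n\times k$ in load-balanced layouts can be multiplied in BSP time*

$$O\Big(\gamma\cdot\frac{mnk}{p}+\beta\cdot\Big[\frac{mn+nk+mk}{p}+\eta^{1/3}\Big(\frac{mnk}{p}\Big)^{2/3}\Big]+\alpha\cdot\eta\log p\Big),$$

*with $M=O\big(\frac{mn+nk+mk}{p}+(\frac{mnk}{\eta p})^{2/3}\big)$.*

**Lemma III.2** ([1, Lemma IV.1] with $b=n/p^\delta$). *For $\delta\in[1/2,2/3]$, a symmetric matrix in a load-balanced layout can be reduced to band-width $n/p^\delta$ with $M=O(n^2/p^{2(1-\delta)})$ in BSP time*

$$O\Big(\gamma\cdot\frac{n^3}{p}+\beta\cdot\frac{n^2}{p^\delta}+\alpha\cdot p^\delta\log^2p\Big).$$

That algorithm processes panels of $b$ columns in order. For each panel it computes the Householder vectors $U$ and then multiplies the trailing matrix by $U$. At this band-width, the memory suffices to take $\eta=1$ in its calls to Lemma III.1.

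**Corollary III.3.** *Within the costs of Lemma III.2, this reduction can be executed in the sense of Section II, with $R\le n^2/2$, and its orthogonal factor can be formed.*

*Proof.* No entry is annihilated twice, so $R\le n^2/2$. Assign the vertices $g_e$ of a panel to one processor, in an extra superstep after the QR factorization. Assign the vertices $\pi(e,x,y)$ to the scalar products in the multiplication by $U$. The pivot columns of a panel lie to the left of all its intervals $I_e$, so (D3) never relates two steps of one panel. All dependencies are therefore respected.

Write the transformation of each panel as $I-YU^T$, which takes one multiplication of $U$ by a $b\times b$ matrix. Merge these transformations along a binary tree, using

$$(I-Y_1U_1^T)(I-Y_2U_2^T)=I-[\,Y_1,\;Y_2-Y_1(U_1^TY_2)\,]\,[\,U_1,\;U_2\,]^T .$$

At width $w$, give each multiplication $pw/n$ processors and apply Lemma III.1 with $\eta=p^{2-3\delta}$. The memory bound is met, and this level of the tree takes time

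$$O\Big(\gamma\cdot\frac{n^2w}{p}+\beta\cdot\Big[\frac{n^2}{p}+\Big(\frac wn\Big)^{2/3}\frac{n^2}{p^\delta}\Big]+\alpha\cdot p^{2-3\delta}\log p\Big).$$

The final product $YU^T$ satisfies the same bound with $w=n$. Summing over the $O(\log p)$ levels and using $2-3\delta\le\delta$ gives the claim. ∎

### B. Linear Arrays

Bulge chasing can be organized as a linear array of cells whose states are much larger than their messages. The usual ghost-zone method would exchange states. We instead keep replicas of the states and exchange only messages, an idea from the database model of Andrews, Leighton, Metaxas, and Zhang [14].

**Lemma III.4.** *Consider a linear array of $N$ cells that runs for $J$ time steps. Each cell uses $O(\sigma)$ words of memory. In each time step it performs $O(\omega)$ operations and sends $O(\mu)$ words to each neighbor, where $\mu\le\sigma\le\omega$. Split the array into segments of $m\le J$ cells, one per processor, and give each processor the initial state of its own and the adjacent segments. Then the array can be simulated with $M=O(m\sigma)$ in BSP time*

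$$O(\gamma\cdot Jm\omega+\beta\cdot J\mu+\alpha\cdot J/m).$$

*Proof.* Call segments $i-1$, $i$, and $i+1$ the window of processor $i$. We proceed in rounds of $m$ time steps. At the start of a round, each processor holds the correct state of its window, including pending messages.

On a copy of this state, the processor performs all updates of the round that do not depend on new messages from outside the window. Information travels one cell per time step, so these include all updates of its own segment. It then sends the messages that leave its segment on the right to processor $i+2$, and those that leave on the left to processor $i-2$.

After one synchronization, each processor knows all messages that enter its window during the round. It repeats the round from the saved state and obtains the correct new state of the whole window. A round costs $O(m^2\omega)$ operations and $O(m\mu)$ words, and there are $\lceil J/m\rceil$ rounds. ∎

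## IV. Lower Bounds

Fix a downward reduction to band-width $h_0$, and an execution of it with computation cost at most $F$ and at most $S$ supersteps. For each band-width $b$, we identify a time interval in which the reduction annihilates nearly $n^2/2$ entries. We then show that the intervals for two distant band-widths cannot overlap unless $F$ or $S$ is large.

### A. The Tableau of a Reduction

A *label* is a pair $(i,j)$ of positive integers, pictured as the cell in row $i$ and column $j$ of an infinite array. The successor of $a=(i,j)$ is $a^+=(i,j+1)$. The label $(i,j)$ may be thought of as the Krylov vector $A^{j-1}e_i$. Numbered Young diagrams are used in this way for staircase forms in linear systems theory [12]. We need only the combinatorial rule below.

Each position $1,\dots,n-1$ holds one label, and these labels are called *present*. All other labels have position $n$. Initially, position $i<n$ holds $(i,1)$.

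At a step with pivot column $k$ and interval $[u,v]$, let $a$ be the label at position $k$, and let $t=\operatorname{pos}(a^+)$. If $t\le u$, nothing changes. Otherwise $a^+$ goes to position $u$, and the labels at positions $u,\dots,t-1$ each go to the next position. We then call $a^+$ the *mover* of the step. It is the only label whose position decreases.

**Lemma IV.1.** *At all times:*

1. *the left and upper neighbors of a present label, where they exist, have smaller positions than that label;*
2. *every label $a$ satisfies $\operatorname{pos}(a^+)\le f(\operatorname{pos}(a))$.*

*Moreover, if step $e$ changes the position of a label, then the old and new positions both lie in $I_e$.*

*Proof.* Both properties hold initially. Suppose they hold before a step. Property 2 gives $t\le f(k)=v$, which proves the last assertion.

Only the mover $(i,j+1)$ can pass another label, so property 1 needs checking only for the mover. Its left neighbor is at position $k<u$. If $i>1$, then $(i-1,j)$ has position less than $k$. Hence the upper neighbor $(i-1,j+1)$ has position at most $f(k-1)<u$.

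For property 2, consider a label with old position $y$, and let $f$ denote the old envelope.

* If $y<k$, its successor has position at most $f(k-1)<u$. Neither label moves, and $f(y)$ is unchanged.
* If $y=k$, its successor ends at a position at most $u$, which is the new value of $f(k)$.
* If $y>k$, then $f(y)\ge v$, so its successor ends at a position at most $f(y)$. The new envelope at the label's new position equals $f(y)$ if $y\notin I_e$, and equals $f(v)\ge f(y)$ otherwise. ∎

By property 1, the present labels form a standard Young tableau. It starts as a single column, and the next lemma shows that it must flatten as the band narrows. From now on, fix a positive integer $d\le n/2$.

**Lemma IV.2.** *If at least $d$ present labels lie below row $b$, then $f(y)\ge\min(n,y+b+1)$ for all $y\ge n-d$.*

*Proof.* Fewer than $d$ present labels have position greater than $y$. So some label below row $b$ has position at most $y$. By property 1, each of the first $b+1$ rows contains a label with position at most $y$. The last such label in each row has its successor at a position in $(y,f(y)]$, by property 2. If $f(y)<n$, these $b+1$ successors occupy distinct positions. ∎

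For an integer $b\in[h_0,d/2]$, define

* $s(b)$ as the first time at which at least $d$ present labels lie in the first $b$ rows;
* $t(b)$ as the first time at which fewer than $d$ present labels lie below row $b$.

At the end of the reduction, $f(n-d)\le n-d+b<n$, so $t(b)$ exists by Lemma IV.2. At that time the first $b$ rows contain at least $n-d\ge d$ present labels. Hence $s(b)$ exists and $s(b)\le t(b)$.

**Lemma IV.3.** *The steps $e$ with $s(b)<e\le t(b)$ annihilate at least $(n-2d)^2/2$ entries.*

*Proof.* For $y<n$, let $N_y$ be the number of labels in the first $b$ rows with position at most $y$. A step increases $N_y$ by at most one, and only if $u_e\le y<v_e$. Initially $N_{n-1}=b<d$, so $N_y\le d$ at time $s(b)$. At time $t(b)$, we have $N_y\ge y-d+1$. Summing over $y$ gives

$$\sum_{s(b)<e\le t(b)}(v_e-u_e)\ \ge\ \sum_{y=2d}^{n-1}(y-2d+1)\ \ge\ \frac{(n-2d)^2}{2}.\qquad∎$$

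### B. Cost of Overlapping Stages

Let $\tau(w)$ be the first superstep in which vertex $w$ is evaluated. This function is nondecreasing along $\prec$. If $w\preceq w'$ and $\tau(w)=\tau(w')$, then every vertex between them has the same value of $\tau$. A processor that evaluates $w'$ in that superstep must therefore evaluate $w$ as well. This way of handling recomputation goes back to Papadimitriou and Yannakakis [11]. We use the tableau to find many vertices that one processor must evaluate.

**Lemma IV.4.** *Let $h_0\le h\le b\le d/2$ and $hS\le d/16$. If $s(h)\le t(b)$, then*

$$F\ \ge\ \frac{d^2b}{32}\,\min\Big(1,\frac{b}{hS}\Big).$$

*Proof.* We consider only steps $e\le s(h)$. Let $z=n-d$. By Lemma IV.2, before each of these steps,

$$f(y)\ge\min(n,y+b)\qquad\text{for all }y\ge z. \tag{IV.1}$$

For a label $a$ outside the first column, let $e(a,y)$ be the first step, if any, that takes $a$ to a position less than $y$. Such a label starts at position $n$, and we call $e(a,n)$ its *entry step*. Consecutive steps that change the position of $a$ have intersecting intervals, by Lemma IV.1. So (D1) gives

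$$g_{e(a,n)}\preceq g_{e(a,y)}. \tag{IV.2}$$

*Claim.* Let $a$ lie outside the first column, and let $z<y<x\le\min(n,y+b)$. If $e'=e(a^+,x)$ exists, then $e(a,y)$ exists, and some step $\bar e$ with mover $a$ satisfies

$$g_{e(a,y)}\prec\pi(\bar e,x,y)\prec g_{e'} .$$

To prove the claim, note that $a^+$ is the mover of $e'$. So $a$ is at the pivot position $k=k_{e'}$, and $u_{e'}<x\le v_{e'}$. Before this step, $f(k-1)<u_{e'}\le x-1$, whereas $f(y-1)\ge x-1$ by (IV.1). Therefore $k<y$.

Let $\bar e<e'$ be the last step that takes $a$ from a position at least $y$ to a position less than $y$. Its mover is $a$, and $u_{\bar e}<y\le v_{\bar e}$. The vertex $\pi(\bar e,x,y)$ exists by (IV.1). The intervals of $e(a,y)$ and $\bar e$ both contain $y$, so (D1) and (D2) give the first relation. Between $\bar e$ and $e'$, the successive positions of $a$ lead from $u_{\bar e}$ to $k$ and stay less than $y$. They form the sequence of columns required by (D3), which gives the second relation and proves the claim.

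By time $s(h)$, at least $d-h\ge d/2$ labels in the first $h$ rows have had an entry step. All entry steps act on index $n$, so their vertices $g_e$ form a chain by (D1). Within a row, labels enter from left to right.

Group these labels by their row and by the superstep $\tau(g_{e(a,n)})$. There are at most $hS$ groups, each consisting of consecutive labels of one row. Define the *rank* of a label as the number of labels to its right in its group. For each superstep $i$ that has a group, let $w_i$ be the last vertex of the chain with $\tau(w_i)=i$.

Let $a$ have rank $r$ in a group of superstep $i$. We show by induction on $r$ that

$$e(a,y)\text{ exists and }g_{e(a,y)}\preceq w_i\qquad\text{whenever }y>z\text{ and }n-rb\le y\le n. \tag{IV.3}$$

For $y=n$, this follows from the choice of $w_i$. Otherwise $r\ge1$, and $a^+$ has rank $r-1$ in the same group. The induction hypothesis applies to $a^+$ at $x=\min(n,y+b)$, and the claim then gives (IV.3).

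Now let $r\ge1$, and take any $x$ and $y$ with

$$\max\big(n-(r-1)b,\;z+b+1\big)\le x\le n,\qquad x-b\le y<x .$$

There are at least $b\min((r-1)b,\,d/2)$ such pairs. For each of them, (IV.2), the claim, and (IV.3) applied to $a^+$ give

$$g_{e(a,n)}\prec\pi(\bar e,x,y)\prec w_i .$$

Both ends have $\tau=i$. Hence a processor that evaluates $w_i$ in superstep $i$ also evaluates this product in that superstep. Different triples $(a,x,y)$ give different products, because $a$ is the mover of $\bar e$. Summing over supersteps shows that $F$ is at least the total number of triples.

Let $q=\lfloor d/(4hS)\rfloor$. Since $d/(4hS)\ge4$, we have $q-1\ge d/(8hS)$. At most $qhS\le d/4$ labels have rank less than $q$, so at least $d/4$ labels have rank $q$ or more. Therefore

$$F\ \ge\ \frac d4\cdot b\cdot\min\Big(\frac{db}{8hS},\frac d2\Big)\ \ge\ \frac{d^2b}{32}\min\Big(\frac{b}{hS},1\Big).\qquad∎$$

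### C. Complete Reductions

Lemma IV.4 has two direct consequences. The first is the analogue, for every downward elimination order, of the Cholesky tradeoff in [9]. The second shows that no reduction of size substantially less than two full stages can have both $S=o(n)$ and $F=o(n^3)$.

**Corollary IV.5.** *Every execution of a downward reduction to band-width $h_0$ satisfies the following.*

1. *If $h_0S\le n/48$, then $F\cdot S^2=\Omega(n^3)$. In particular, $F=O(n^3/p)$ and $h_0\le n/p$ imply $S=\Omega(\sqrt p)$.*
2. *If $h_0=1$ and $R\le(1-\varepsilon)n^2$ for a fixed $\varepsilon>0$, then $S=\Omega(n)$ or $F=\Omega(n^3)$.*

*Proof.* For part 1, take $d=\lfloor n/2\rfloor$ and $h=b=\lfloor d/(16S)\rfloor\ge h_0$. Since $s(b)\le t(b)$, Lemma IV.4 gives $F\ge d^3/(2^{10}S^2)$. If instead $h_0S>n/48$ and $h_0\le n/p$, then $S>p/48$.

For part 2, take $d=\lfloor\varepsilon n/5\rfloor$, $b=\lfloor d/2\rfloor$, and $h=1$. If $t(b)<s(1)$, then Lemma IV.3 gives $R\ge(n-2d)^2>(1-\varepsilon)n^2$. So $s(1)\le t(b)$. By Lemma IV.4, either $S>d/16$ or $F\ge d^2b/32$. ∎

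We now apply the lemma at many band-widths.

**Theorem IV.6.** *Suppose a downward reduction to band-width $h_0\le F/n^2$ is executed with computation cost at most $F$ in at most $S$ supersteps. Let $d\le n/2$ be a positive integer such that $\theta=2^{12}FS^2/d^3$ satisfies $1<\theta\le S$. Then*

$$R\ \ge\ \Lambda\cdot\frac{(n-2d)^2}{2},\qquad\text{where }\ \Lambda=2+\Big\lfloor\log\frac{\log S}{\log\theta}\Big\rfloor .$$

*If $h_0=1$ and $F\ge n^2S$, then $\Lambda$ may be replaced by $\Lambda+1$.*

*Proof.* Let $\lambda=32FS/d^2$. By Lemma IV.4, integers $h_0\le h\le b\le d/2$ satisfy $t(b)<s(h)$ whenever

$$h\le\frac{d}{16S},\qquad b>\frac{\lambda}{S},\qquad h<\frac{b^2}{\lambda}. \tag{IV.4}$$

For $i\ge2$, set $\bar b_i=8\lambda\,\theta^{-2^{i-2}}$ and $b_i=\lfloor\bar b_i\rfloor$. The sequence $\bar b_i$ is decreasing, with

$$\bar b_2=\frac{d}{16S},\qquad \bar b_{i+1}=\frac{\bar b_i^2}{8\lambda}.$$

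For $2\le i\le\Lambda$, we have $\theta^{2^{i-2}}\le S$. Hence $\bar b_i\ge8\lambda/S=256F/d^2\ge h_0$, and so $b_i\ge\max(h_0,\bar b_i/2)$. It follows that $b_i>\lambda/S$ and $b_{i+1}\le b_i^2/(2\lambda)$. Thus $(b,h)=(b_i,b_{i+1})$ satisfies (IV.4).

Set $b_1=\lfloor d/2\rfloor$. From $\bar b_2\ge1$ we get $d\ge16$, so $b_1\ge d/4\ge b_2>\lambda/S$. From $\bar b_2\ge8\lambda/S$ we get $\lambda\le d/128$, so $b_1^2/\lambda\ge8d>b_2$. Thus $(b_1,b_2)$ also satisfies (IV.4). Consequently,

$$s(b_1)\le t(b_1)<s(b_2)\le t(b_2)<\dots<s(b_\Lambda)\le t(b_\Lambda).$$

Applying Lemma IV.3 to each of these $\Lambda$ disjoint intervals gives the bound.

If $h_0=1$ and $F\ge n^2S$, then $\bar b_{\Lambda+1}\ge8\lambda/S^2=256F/(d^2S)\ge1$. So $b_{\Lambda+1}$ provides one more interval. ∎

**Corollary IV.7.** *Fix $\kappa\ge0$. Let $\delta\in[1/2,2/3]$ and $c=p^{2\delta-1}$. Suppose a downward reduction to band-width at most $n/p$ is executed with computation cost at most $(n^3/p)\log^\kappa p$ in at most $p^\delta\log^\kappa p$ supersteps. Then, as $p\to\infty$,*

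$$\frac{R}{n^2/2}\ \ge\ \log\frac{\log p}{\log(c\log p)}-O(1),$$

*uniformly in $\delta$. For fixed $\delta>1/2$, we have $R\ge(L_\delta-o(1))\,n^2/2$. If, in addition, the final matrix is tridiagonal and $n\ge p^{1+\delta}$, then $R\ge(L_\delta+1-o(1))\,n^2/2$.*

*Proof.* Apply Theorem IV.6 with $F$ and $S$ equal to the stated bounds and $d=\lfloor n/\log p\rfloor$. Then $\theta=\Theta(c\log^{3\kappa+3}p)$, which lies in $(1,S]$ for large $p$. Hence

$$\frac{\log S}{\log\theta}=\Theta\Big(\frac{\log p}{\log(c\log p)}\Big).$$

Since $\Lambda=O(\log\log p)$ and $(n-2d)^2\ge(1-4/\log p)n^2$, we obtain $R\ge(\Lambda-o(1))n^2/2$. This proves the first bound.

For fixed $\delta>1/2$, the ratio $\log S/\log\theta$ tends to $\delta/(2\delta-1)$. So for large $p$,

$$\Lambda\ \ge\ 2+\Big(\Big\lceil\log\frac{\delta}{2\delta-1}\Big\rceil-1\Big)=L_\delta .$$

Finally, $n\ge p^{1+\delta}$ gives $F\ge n^2S$. ∎

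## V. A Matching Algorithm

Condition (IV.4) suggests that the factor by which the band-width shrinks can be squared from one stage to the next. Two communication costs stand in the way. First, exchanging ghost zones in a reduction from band-width $b$ to $h$ would move $\Theta(nb^2/h)$ words. Lemma III.4 lowers this to $O(nb)$. Second, the $\Theta(n^2)$ words of reflectors in a stage are generated by only a few processors, which cannot afford to send them. We therefore let every group of processors generate the reflectors for itself.

### A. Band-to-Band Reduction

Algorithm V.1 uses the standard elimination order of successive band reduction [2], with tasks arranged as in Lang's algorithm [13]. It also applies the reflectors to a second matrix $Z$. All index ranges are truncated at $n$.

> **Algorithm V.1** $[B,Z]\gets\text{Band-to-Band}(B,Z,b,h)$
>
> **Require:** $B$ is symmetric with band-width $b>h$. Let $o_{ij}=ih+(j-1)b$ and $X_{ij}=[o_{ij}+1,\,o_{ij}+b]$.
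>
> For each sweep $i=1,\dots,n/h-1$, and for $j=1,2,\dots$ while $o_{ij}<n$, perform task $(i,j)$:
>
> 1. If $j>1$, apply the reflectors of task $(i,j-1)$ from the right to $B[X_{ij},X_{i,j-1}]$.
> 2. Let $k_0=o_{ij}-h$ if $j=1$, and $k_0=o_{ij}-b$ otherwise.
> 3. For $l=1,\dots,h$, generate the reflector with $k=k_0+l$ and $u=o_{ij}+l$, unless $f(k)\le u$. Apply it from the left to rows $X_{ij}$ of $Z$ and to the part of $B$ left of $B[X_{ij},X_{ij}]$. Apply it from both sides to $B[X_{ij},X_{ij}]$.
>
> **Ensure:** $B$ and $Z$ are replaced by $Q^TBQ$ and $Q^TZ$, where $Q$ is orthogonal and $Q^TBQ$ has band-width $h$.

**Lemma V.1.** *Algorithm V.1 consists of steps in the sense of Section II, reaches band-width $h$, and annihilates at most $n^2/2$ entries.*

*Proof.* We show that before sweep $i$,

$$f(y)\le y+h\ \text{ for }y\le(i-1)h,\qquad f(o_{ij})\le o_{ij}+b\ \text{ for }j\ge1. \tag{V.1}$$

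This holds for $i=1$. Steps whose intervals lie inside the blocks $X_{ij}$ preserve (V.1).

In task $(i,j)$, (V.1) gives $f(k_0)\le o_{ij}$. Whether or not iteration $l$ is skipped, it leaves $f(k_0+l)\le o_{ij}+l$. So $f(k-1)<u$ in every iteration. Also $k\le o_{ij}$ gives $f(k)\le o_{ij}+b$, so each interval does lie inside $X_{ij}$. By (V.1), the only entries affected below the diagonal block are in rows $X_{i,j+1}$, and the next task updates them.

Task $(i,1)$ extends the first condition of (V.1) to $y\le ih$. Task $(i,j+1)$ gives $f(o_{ij}+h)\le o_{ij}+h+b$, and later tasks of the sweep do not increase this value. If there is no such task, the inequality is trivial. So (V.1) holds for $i+1$, and the final band-width is $h$.

Sweep $i$ annihilates at most $h(n-ih)$ entries, and these counts sum to at most $n^2/2$. ∎

**Lemma V.2.** *Let $n/p\le b\le n/\sqrt p$, and let $B$ and the $n\times n$ matrix $Z$ be in load-balanced layouts. Algorithm V.1 can be executed with $M=O(n^2/p)$ in BSP time*

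$$O\Big(\gamma\cdot\frac{n^3}{p}+\beta\cdot nb+\alpha\cdot\frac{pb^2}{nh}\Big).$$

*If $b=n/p$, then $O(1)$ supersteps suffice. If $Z$ is omitted, then for any power of two $\rho\in[1,n^2/(pb^2)]$, the computation term can be divided by $\rho$ and the synchronization term multiplied by $\rho$.*

*Proof.* Suppose first that $Z$ has only $b$ columns. Form an array of $N=n/b$ cells, in which cell $j$ performs task $(i,j)$ at time $2i+j$. For this task it holds rows $X_{ij}$ of $Z$ and of the lower triangle of $B$. By (V.1), these take $O(b^2)$ words.

After the task, the cell sends its reflectors to cell $j+1$ and its first $h$ rows to cell $j-1$. The rows that leave cell 1 are final. The block $X_{i+1,j}$ consists of the remaining rows of $X_{ij}$ and the first $h$ rows of $X_{i,j+1}$. So every message needed at time $2i+j$ was sent by a neighbor at time $2i+j-1$. The array has parameters

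$$J=3n/h,\qquad\sigma=b^2,\qquad\omega=b^2h,\qquad\mu=bh .$$

Apply Lemma III.4 with $m=n^2/(pb^2)$, which lies in $[1,N]$. This uses $N/m=pb/n$ processors and gives the stated time and memory. The final rows amount to $O(mbh)$ words per round. We spread them evenly over the same processors, which costs $O(nb)$ words in total and $O(n^2/p)$ memory per processor.

For the full matrix $Z$, run $n/b$ independent copies of the array. Each copy has all of $B$ and its own $b$ columns of $Z$, and together they use $p$ processors. Initially, each entry of $B$ goes to at most $3n/b$ processors, and each entry of $Z$ goes to at most three. So every processor sends and receives $O(n^2/p)=O(nb)$ words. The same bound covers redistribution of the output.

If $b=n/p$, each copy runs on a single processor and needs no intermediate synchronization. If $Z$ is omitted, run one copy with $m=n^2/(\rho pb^2)$, which uses at most $n/b\le p$ processors. In every case the reflectors are applied classically, so (D1)–(D3) are respected. ∎

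### B. Complete Tridiagonalization

Algorithm V.2 reduces the dense matrix directly to band-width $n/p^\delta$. Each later stage then goes as far as a budget of $O(p^\delta\log p)$ supersteps allows.

> **Algorithm V.2** $[T,Q]\gets\text{Tridiagonalize}(A)$
>
> **Require:** $A$ is symmetric and $\delta\in[1/2,2/3]$. Let $\ell$ be the power of two in $[\log p,\,2\log p)$, and let $K=\ell p^\delta$.
>
> 1. Compute $B=Q_1^TAQ_1$ of band-width $b_1=n/p^\delta$, and $Z=Q_1^T$, by Corollary III.3.
> 2. For $i=1,2,\dots$ while $b_i>n/p$, let $b_{i+1}=\max\big(n/p,\ pb_i^2/(nK)\big)$ and execute $\text{Band-to-Band}(B,Z,b_i,b_{i+1})$.
> 3. If $n>p$, execute $\text{Band-to-Band}(B,Z,n/p,1)$.
>
> **Ensure:** $T=B$ is tridiagonal, $Q=Z^T$ is orthogonal, and $A=QTQ^T$.

**Theorem V.3.** *Let $c=p^{2\delta-1}$. Algorithm V.2 executes a downward reduction. It reaches band-width $n/p$ after at most $Ln^2/2$ annihilations, and tridiagonal form after at most $(L+1)n^2/2$, where*

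$$L=\log\frac{\log p}{\log(c\log p)}+O(1),\qquad\text{and }\ L\le L_\delta\ \text{ if }\delta>1/2 .$$

*From a load-balanced layout, it computes $T$ and $Q$ with $M=O(n^2/p^{2(1-\delta)})$ in BSP time*

$$O\Big(\gamma\cdot\frac{Ln^3}{p}+\beta\cdot\frac{n^2}{p^\delta}+\alpha\cdot p^\delta\log^2p\Big).$$

*If $Q$ is not required, the factor $L$ can be dropped from the computation cost.*

*Proof.* Let $x_i=pb_i/n$. Then $x_1=K/(c\ell)$ and $x_{i+1}=\max(1,x_i^2/K)$, so

$$x_i=\max\big(1,\ K(c\ell)^{-2^{i-1}}\big).$$

The first index with $x_i=1$ is

$$L=1+\Big\lceil\log\frac{\log(\ell p^\delta)}{\log(c\ell)}\Big\rceil,$$

which gives the first estimate. If $\delta>1/2$, then $1<c\le p^\delta$. The inner ratio is then at most $\log p^\delta/\log c=\delta/(2\delta-1)$, so $L\le L_\delta$.

Lines 1 and 2 perform $L$ stages, and line 3 performs at most one more. Each annihilates at most $n^2/2$ entries, by Corollary III.3 and Lemma V.1.

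All the band-widths $b_i$ lie in $[n/p,\,n/\sqrt p]$, so Lemma V.2 applies to lines 2 and 3. Each call has computation cost $O(n^3/p)$. The band-width at least halves in every call, so their total communication is $O(nb_1)=O(n^2/p^\delta)$. Each call on line 2 takes $O(K)$ supersteps, and line 3 takes $O(1)$. Adding the cost of Corollary III.3 gives the stated time and memory.

If $Q$ is not required, omit $Z$ and use $\rho=2^{i-1}$ in call $i$ of line 2. This is allowed because $b_i\le n/(2^{i-1}\sqrt p)$. The computation costs now sum to $O(n^3/p)$. Since $2^L=O(\log p)$, these calls take $O(2^LK)=O(p^\delta\log^2p)$ supersteps. ∎

Both variants satisfy the hypotheses of Corollary IV.7. For fixed $\delta>1/2$, the number of annihilations needed to reach band-width $n/p$ is therefore $(L_\delta\pm o(1))n^2/2$. When $n\ge p^{1+\delta}$, the number needed to reach tridiagonal form is $(L_\delta+1\pm o(1))n^2/2$. Uniformly in $\delta\in[1/2,2/3]$, the upper and lower bounds differ by $O(n^2)$, that is, by a constant number of stages.

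Given the eigenvectors of $T$, those of $A$ follow from one multiplication by $Q$. By Lemma III.1 with $\eta=p^{2-3\delta}$, this fits within the costs of Theorem V.3.

## VI. Conclusion

| Algorithm | $W$ | $S$ | Stages |
|---|---|---|---|
| One-stage (ScaLAPACK) | $n^2/\sqrt p$ | $n\log p$ | $1$ |
| Two-stage (ELPA) [4] | $n^2/\sqrt p$ | $n\log p$ | $2$ |
| CA-SBR [3] | $n^2/\sqrt p$ | $\sqrt p(\log^2p+\log n)$ | $O(\log n)$ |
| 2.5D eigensolver [1] | $n^2/p^\delta$ | $p^\delta\log^2p$ | $\Theta(\log p)$ |
| Theorem V.3, $\delta=1/2$ | $n^2/\sqrt p$ | $\sqrt p\log^2p$ | $(1+o(1))\log\log p$ |
| Theorem V.3, $\delta\in(1/2,2/3]$ | $n^2/p^\delta$ | $p^\delta\log^2p$ | $\le L_\delta+1$ |

*Table I. Asymptotic costs of reducing a dense symmetric matrix. In the first four rows, $W$ and $S$ are taken from [1] and refer to eigenvalues only. The last two rows include forming $Q$.*

Table I compares our algorithm with earlier ones. The logarithmic overhead in the back-transformation of [1] can be lowered to a constant whenever the replication factor $c$ is a fixed positive power of $p$. With $\sqrt p$ supersteps and $n^3/p$ computation, up to polylogarithmic factors, it can be lowered to $\Theta(\log\log p)$, and no downward reduction does better.

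The lower bounds do not cover upward bulge chases, reflectors on non-consecutive rows, or fast arithmetic that avoids the products in Section II-B. Nor do they cover methods that obtain eigenvectors without applying the reflectors, such as spectral divide-and-conquer [8]. We also leave open whether the optimal number of stages is compatible with the cache-traffic bound of [1] for every cache size.

## References

[1] E. Solomonik, G. Ballard, J. Demmel, and T. Hoefler, "A communication-avoiding parallel algorithm for the symmetric eigenvalue problem," arXiv:1604.03703, 2016; also in *Proc. SPAA*, 2017. Lemma numbers refer to the 2016 version.

[2] C. Bischof, B. Lang, and X. Sun, "A framework for symmetric band reduction," *ACM Trans. Math. Softw.*, vol. 26, 2000.

[3] G. Ballard, J. Demmel, and N. Knight, "Avoiding communication in successive band reduction," *ACM Trans. Parallel Comput.*, vol. 1, no. 2, 2015.

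[4] T. Auckenthaler, H.-J. Bungartz, T. Huckle, L. Krämer, B. Lang, and P. Willems, "Developing algorithms and software for the parallel solution of the symmetric eigenvalue problem," *J. Comput. Sci.*, vol. 2, 2011.

[5] A. Haidar, P. Luszczek, and J. Dongarra, "New algorithm for computing eigenvectors of the symmetric eigenvalue problem," in *IPDPS Workshops*, 2014.

[6] L. G. Valiant, "A bridging model for parallel computation," *Commun. ACM*, vol. 33, 1990.

[7] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, "Minimizing communication in numerical linear algebra," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[8] G. Ballard, J. Demmel, and I. Dumitriu, "Minimizing communication for eigenproblems and the singular value decomposition," arXiv:1011.3077, 2010.

[9] E. Solomonik, E. Carson, N. Knight, and J. Demmel, "Trade-offs between synchronization, communication, and computation in parallel linear algebra computations," *ACM Trans. Parallel Comput.*, vol. 3, 2016.

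[10] L. Eyraud-Dubois, G. Iooss, J. Langou, and F. Rastello, "Tightening I/O lower bounds through the hourglass dependency pattern," arXiv:2404.16443, 2024.

[11] C. H. Papadimitriou and M. Yannakakis, "Towards an architecture-independent analysis of parallel algorithms," *SIAM J. Comput.*, vol. 19, 1990.

[12] R. Peeters, B. Hanzon, and M. Olivi, "Canonical lossless state-space systems: staircase forms and the Schur algorithm," *Linear Algebra Appl.*, vol. 425, 2007.

[13] B. Lang, "A parallel algorithm for reducing symmetric banded matrices to tridiagonal form," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[14] M. Andrews, T. Leighton, P. T. Metaxas, and L. Zhang, "Automatic methods for hiding latency in parallel and distributed computation," *SIAM J. Comput.*, vol. 29, 1999.

[15] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, N. Knight, and H. D. Nguyen, "Reconstructing Householder vectors from tall-skinny QR," *J. Parallel Distrib. Comput.*, vol. 85, 2015.

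[16] H. R. Schwarz, "Tridiagonalization of a symmetric band matrix," *Numer. Math.*, vol. 12, 1968.
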